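\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{N^{\circ}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayesian Bandits and Budgeted Allocation\\ with Wall-Clock Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guha, Munagala and P\'al gave constant factor policies for Bayesian bandits and budgeted allocation when each impression type has $T$ arrivals and feedback is delayed by $\delta=o(T/\log T)$ of them. We determine how far this guarantee extends when feedback takes a fixed amount of real time and the arrival times are not known in advance, so that $\delta$ is only an upper bound. The benchmark knows the arrival times, but has the same priors and suffers the same delays.

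For general independent priors, a constant ratio is possible exactly when $\delta=O(T/\log T)$. Beyond this point the two problems separate. Let $Q=T/(\delta+1)$. For a single bandit the best ratio is $2^{\Theta(\min\{\sqrt{\log T},\,(\log T)/Q\})}$, up to constant factors. For budgeted allocation and each fixed integer $Q$ it is $T^{1/(2Q)+o(1)}$. The lower bounds hold against all online policies and use arms with three outcomes. For $Q=1$, the lower bound $T^{1/2-o(1)}$ needs only Bernoulli arms and unit bids.
\end{abstract}

\section{Introduction}
We study the allocation of impressions to advertisers when conversion rates must be learnt and each outcome is reported late. Guha, Munagala and P\'al~\cite{GMP} gave the first approximation guarantees for the Bayesian version of this problem. Their setting is semi-online: the number of impressions of each type is known, and the interleaving of the types is not. They measure the delay of a play in \emph{arrivals of the same type}. A policy therefore knows at the outset how many rounds of experiments each type will allow, and how large each round can be.

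If a conversion takes a day to be reported, the number of impressions that pass in the meantime depends on the traffic. A policy must then start its experiments without knowing whether the traffic will let it finish them. We show that this uncertainty costs only a constant factor in the range of delays treated in~\cite{GMP}, that this range cannot be enlarged, and how the cost grows outside it.

\subsection{Problem Statement and Motivating Examples}
There are advertisers $i$ with budgets $B_i$, and impression types $j$ with exactly $T\ge2$ impressions each. Every pair $(i,j)$ is an arm. Its outcomes are nonnegative rewards from a finite set, drawn i.i.d.\ from an unknown distribution. That distribution is drawn from a known prior, independently for each arm. An arriving impression of type $j$ is either discarded or used to play one arm $(i,j)$. The outcome is observed \textbf{one unit of time} later. The revenue from advertiser $i$ is the total reward of her arms, capped at $B_i$.

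An \textbf{arrival sequence} $\sigma$ lists the impressions in order, with their types and nondecreasing arrival times. It is fixed before play begins. For an integer $0\le\delta<T$, we call $\sigma$ \textbf{$\delta$-bounded} if, at each arrival, at most $\delta$ earlier impressions of the same type are less than one time unit old. Throughout,
\[ Q=T/(\delta+1). \]

An \textbf{online policy}, which may be randomized, knows $T$, $\delta$, the priors and the budgets, and sees $\sigma$ one impression at a time. Let $\OPT(\sigma)$ be the best expected revenue of a policy that is also told $\sigma$ in advance. This benchmark must still learn the arms from delayed outcomes. Let $\rho(T,\delta)$ be the infimum of the $c$ such that every instance has an online policy earning at least $\OPT(\sigma)/c$ in expectation on every $\delta$-bounded $\sigma$. Let $\rho_1(T,\delta)$ be the same quantity for instances with one type, that is, for a single bandit.

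\medskip\noindent\textbf{1. Steady Traffic:} Evenly spaced impressions give a known delay of exactly $\delta$ arrivals. This is the model of~\cite{GMP} with a common delay.

\medskip\noindent\textbf{2. Bursty Keywords:} The monthly volume of a keyword may be predictable while its daily volume is not. Here $\delta+1$ bounds the volume of a day. The case $Q=1$ places no restriction on bursts.

\medskip\noindent\textbf{3. Trials with Uncertain Enrollment:} A trial has a fixed number of subjects and a fixed follow-up period, but cannot choose when subjects enroll. This is the single bandit case.

\subsection{Our Results and Techniques}
Logarithms are to base $2$, except for $\ln$.

\begin{theorem}\label{thm:one}
There are absolute constants $c,C>0$ such that for all $T$ and $\delta$,
\[ c\,2^{c\mu}\le\rho_1(T,\delta)\le C\,2^{C\mu},\qquad\mbox{where }\ \mu=\min\Big\{\sqrt{\log T},\ \frac{\log T}{Q}\Big\}. \]
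The lower bound uses arms with three outcomes and budgets that never bind. Moreover $\rho(T,\delta)\le256\,T^{2/Q}$. Hence each of $\rho_1$ and $\rho$ stays bounded as $T\to\infty$ if and only if $\delta=O(T/\log T)$.
\end{theorem}

\begin{theorem}\label{thm:two}
If $Q$ is an integer, then
\[ \Omega\big(T^{1/(2Q)}/\log^8T\big)\ \le\ \rho(T,\delta)\ \le\ T^{1/(2Q)}\,2^{O(\sqrt{\log T})}. \]
The lower bound uses arms with three outcomes; for $Q=1$ it holds for Bernoulli arms with unit bids. For fixed $Q$ and $\eta>0$, a lower bound of $\Omega(T^{1/(2Q)-\eta})$ holds with only $\mathrm{poly}(T)$ advertisers and types.
\end{theorem}

Both theorems are information-theoretic: they place no limit on running time. The lower bounds depend on the arrival times being unknown, and do not apply to known, fixed delays. In particular they do not contradict the footnote of~\cite{GMP} that announces an extension to $\delta=O(T/\log\log T)$. They show that no such extension can tolerate delays that are sometimes \emph{shorter} than $\delta$, since at $\delta=\Theta(T/\log\log T)$ a single bandit already loses $2^{\Theta(\sqrt{\log T})}$.

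The proofs have three parts.
\begin{itemize}
\item In Section~\ref{sec:single} we build arms that must be screened in many stages, some cheap and some expensive. The expensive stages must coincide with the large bursts of traffic. We take the patterns from a code for insertions and deletions, so that neither hurrying nor waiting makes one pattern serve another. All patterns begin alike, and a policy must invest in one before it can tell them apart.
\item In Section~\ref{sec:alloc} a few types receive one extra round of feedback at the very end. By then, each type must have chosen which advertisers to screen. We place types and advertisers on a hypercube so that, whatever those choices were, the lucky types have mostly screened the same few advertisers.
\item In Section~\ref{sec:upper} we prove the upper bounds. The main step shows that every policy, on every arrival sequence, is covered by $2^{O(\sqrt{\log T})}$ \emph{profiles}, each of which can be run online.
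\end{itemize}

\subsection{Other Related Work}
The closest work is~\cite{GMP} and its expanded version~\cite{GM}, which has a constant factor for known delays up to $T/(48\log T)$. Guha~\cite{G26} recently obtained a factor tending to $2$ when $\delta\log\delta=o(T)$, again with a known feedback calendar. The lower bounds for the bandit problem in these papers are constant gaps against linear programs. We know of no earlier superconstant lower bound for the question studied here. Truncation, playing ahead and storing the outcomes, and random participation all come from~\cite{GMP}, and Lemmas~\ref{lem:budget}--\ref{lem:safe} adapt its arguments.

Comparing against the best policy that knows the arrival sequence follows the order-competitive ratio of Ezra, Feldman, Gravin and Tang~\cite{EFGT}. Arbitrary delays and adversarial batches have been studied under additive regret~\cite{ZS,QW}, which does not give multiplicative guarantees when rewards are rare. Elimination in stages is standard in learning with few rounds~\cite{PRCS,AAAK}.

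Hiding one useful neighbor among many congested ones is familiar from lower bounds for matching~\cite{DNO}, and concentration of distances was used to build graphs with many induced matchings in~\cite{AMS}. Fujii~\cite{Fujii} proves a related square-root gap, in the number of players, for Bayesian games with correlated types. The code in Section~\ref{sec:single} is the usual greedy one~\cite{Lev,SZ}.

\section{Preliminaries}
We draw the outcomes $X_1,X_2,\ldots$ of each arm in advance, and call this sequence its \emph{stack}. The $s$-th play of the arm yields $X_s$. For a random number of plays $N$ of arm $(i,j)$, put
\[ R_{ij}(N)=\E\min\{B_i,\ X_1+\cdots+X_N\}. \]
We drop subscripts that are clear from the context.

\medskip\noindent\textbf{Budgets.} A policy is \emph{separable} if its actions on a type depend only on the arrivals, outcomes and independent coins of that type.

\begin{lemma}\label{lem:budget}
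Fix $\sigma$. A policy that plays arm $(i,j)$ a total of $N_{ij}$ times has expected revenue at most $\sum_i\min\{B_i,\sum_jR_{ij}(N_{ij})\}$. If there is one type, equality holds. A separable policy earns at least half of this bound.
\end{lemma}
\begin{proof}
Let $Z_j$ be the reward of arm $(i,j)$ capped at $B_i$. Advertiser $i$ pays $\min\{B_i,\sum_jZ_j\}$, which gives the first two claims. The payment is at least $B_i(1-\prod_j(1-Z_j/B_i))$. For independent $Z_j$ this has mean at least $B_i(1-e^{-\sum_j\E Z_j/B_i})\ge\frac12\min\{B_i,\sum_j\E Z_j\}$.
\end{proof}

\noindent\textbf{Single-arm Policies.} A \emph{stopping rule} for an arm is a bounded random integer $\tau\ge0$ such that the event $\{\tau\ge s\}$ is determined by $X_1,\ldots,X_{s-1}$ and private randomness. For fixed $\sigma$, the count $N_{ij}$ of any policy is a stopping rule, if we regard the other stacks as private randomness. When our policies run several rules, each has its own independent randomness.

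\begin{lemma}[Truncation, after~\cite{GMP}]\label{lem:trunc}
If $\tau\le n$ is a stopping rule and $w\le n$ is a positive integer, then $R(\min\{\tau,w\})\ge\frac wnR(\tau)$.
\end{lemma}
\begin{proof}
Let $Y_s=(B-X_1-\cdots-X_{s-1})^+$. The $s$-th play contributes $r_s=\E[\min\{X_s,Y_s\}\mathbf 1_{\tau\ge s}]$. We have $r_{s+1}\le\E[\min\{X_{s+1},Y_s\}\mathbf 1_{\tau\ge s}]=r_s$, by exchanging $X_s$ and $X_{s+1}$. So the first $w$ terms carry at least a $w/n$ share of the sum.
\end{proof}

\noindent\textbf{Batches.} In our lower bounds the impressions of a type arrive in \emph{batches}, and batch $k$ arrives at time $k$. A play sees the outcomes of all earlier batches and none from its own. The sequence is $\delta$-bounded if each batch has at most $\delta+1$ impressions.

\medskip Parameters such as $g$, $h$, $K$ and $M$ are defined anew in each section.

\section{Screening Arms}\label{sec:screen}
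Both lower bounds use arms on which bad news can be detected and good news almost never arrives.

\begin{definition}
A \emph{screening arm} is good with probability $p$, and is of bad class $k$ with probability $p_k$. An arm of class $k$ yields a \emph{flag} with probability $\lambda_k$, and otherwise a \emph{blank}. A good arm yields a \emph{conversion} with probability $\eps=1/T$, and otherwise a blank. A conversion pays $1$, a flag pays $p\eps/T$, and a blank pays $0$. The probability of seeing no flag in $n$ plays is
\[ S(n)=p+\sum_kp_k(1-\lambda_k)^n. \]
\end{definition}

The small payment only makes a flag distinguishable from a blank. There are $O(T^2)$ posteriors within the horizon.

Fix a policy and a sequence $\sigma$. The \emph{blank run} of an arm is the execution in which its stack is replaced by blanks, while the other stacks and the coins of the policy are unchanged. Let $\Nb$ be the number of plays of the arm in its blank run. Such a play has \emph{weight} $S(d)$, where $d$ is the number of outcomes of the arm that are known when it is made.

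\begin{lemma}\label{lem:blank}
(i) The expected reward of a screening arm, ignoring budgets, is at most $3p\eps\,\E\Nb$. (ii) For each impression, the expected weight that the blank run puts on it is at most $3$ times the probability that the arm receives it in the real execution.
\end{lemma}
\begin{proof}
Condition on the other stacks and the coins, which fixes the blank run. Let $N$ be the real number of plays.

(i) For a good arm, $N=\Nb$ unless one of the first $\Nb$ outcomes is a conversion. Hence $\E[N\mid\mbox{good}]\le\Nb+\eps\Nb T=2\Nb$, and conversions contribute at most $2p\eps\Nb$. Flags contribute at most $p\eps$ in total, and nothing if $\Nb=0$.

(ii) Suppose the blank run uses the impression when $d\le T-1$ outcomes are known. The real execution does the same if the first $d$ outcomes are blank. Since $(1-1/T)^d\ge1/e$, this has probability at least $S(d)/3$.
\end{proof}

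The next lemma supplies the policy of the benchmark.

\begin{lemma}\label{lem:screen}
Consider $M$ screening arms of one type with the same prior. Let $0=n_0<n_1<\cdots<n_K$ be integers, and let $y_k\ge\max\{MS(n_{k-1}),2^{K+1-k}\}$ for $1\le k\le K+1$. Suppose batch $k$ has at least $4y_kn_k$ impressions for each $k\le K$, and the later batches have at least $A$ in total. Then some policy gives each of the $M$ arms expected reward at least $p\eps A/(8y_{K+1})$, ignoring budgets.
\end{lemma}
\begin{proof}
Before batch $k\le K+1$, quit if more than $4y_k$ arms are unflagged. In batch $k\le K$, bring each unflagged arm up to $n_k$ plays. Finally, give all the later impressions to a uniformly random unflagged arm.

Condition on a given arm being good, so that it is never flagged. The number of other arms with no flag in their first $n_{k-1}$ outcomes is binomial with mean at most $y_k$. By Chebyshev's inequality it exceeds $3y_k$ with probability at most $1/(4y_k)$. These bounds sum to at most $1/2$. If none of these events occurs, the policy does not quit, and it picks the given arm with probability at least $1/(4y_{K+1})$.
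\end{proof}

\section{Multi-armed Bandits with Wall-Clock Delays}\label{sec:single}
We prove the lower bound in Theorem~\ref{thm:one}. Set
\[ h=\lceil\max\{Q,\sqrt{\log T}\}\rceil,\qquad K=500h,\qquad g=\lfloor T^{1/(5K)}\rfloor . \]
Since $T^{1/(5K)}\ge2^{\mu/5000}$, it suffices to show $\rho_1=\Omega(g)$. We may assume that $g$ exceeds a large absolute constant. Set
\[ \Gamma=g^4,\qquad M=\Gamma^K,\qquad u=\Big\lfloor\frac{T}{24Kg\Gamma M}\Big\rfloor,\qquad b=12gu\Gamma M. \]
We have $u\ge1$ because $24Kg^{4K+5}\le g^{5K}\le T$. Hence $T/4\le Kb\le T/2$, and so $b\le\delta+1$.

\subsection{Step 1: A Code of Traffic Patterns}
\begin{lemma}\label{lem:code}
There is a set $F$ of $g^2$ words in $\{0,1\}^K$, each beginning with $K/2$ ones and containing $3K/4$ ones in all, no two of which have a common subsequence of length $K-10h$.
\end{lemma}
\begin{proof}
There are at least $2^{K/2}/(K/2+1)$ words of the required form. Each shares a subsequence of length $K-10h=0.98K$ with at most $\binom{K}{0.02K}^22^{0.02K}\le2^{0.31K}$ words. Greedy selection therefore yields at least $2^{K/8}$ words. Finally $g^2\le2^{K/8}$, because $\log T\le h^2$.
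\end{proof}

For $f\in F$, let $c_k=1$ if $f_k=1$ and $c_k=g^{-2}$ if $f_k=0$, and let $c_{K+1}=1$. In the sequence $\sigma_f$, batch $k\le K$ has $c_kb$ impressions. We call this batch \emph{small} if $f_k=0$. At least $T/2$ impressions remain, and they come in at most $h$ further batches of size at most $\delta+1$. The first $K/2$ batches are the same for all $f$. We call them the \emph{opening}.

\subsection{Step 2: One Family of Arms for Each Pattern}
For each $f\in F$ the instance has a \emph{family} of $M$ screening arms, with budgets $T$ that never bind. Let $a_k=u\Gamma^k$. An arm of family $f$ has bad classes $1,\ldots,K$, with
\[ \lambda_k=\frac1{2a_k},\qquad p_k=c_k\Gamma^{1-k}\quad(2\le k\le K),\qquad p=\Gamma^{-K}. \]
Class $1$ has the remaining probability, which is at least $1/2$. Then
\begin{align}
S(n)&\ge\tfrac14c_k\Gamma^{1-k}&&\mbox{for }n\le a_k,\ 1\le k\le K,\label{eq:Slow}\\
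S(ga_{k-1})&\le3c_k\Gamma^{1-k}&&\mbox{for }2\le k\le K+1.\label{eq:Sup}
\end{align}
Class $k$ alone gives (\ref{eq:Slow}). For (\ref{eq:Sup}), regard the good arms as class $K+1$. The classes above $k$ contribute at most $2\Gamma^{-k}$, and those below $k$ contribute at most $\Gamma^{1-k}\sum_{d\ge1}\Gamma^de^{-g\Gamma^{d-1}/2}$. For large $g$, each of these is at most $g^{-2}\Gamma^{1-k}$.

Apply Lemma~\ref{lem:screen} to family $f$ on $\sigma_f$, with $n_k=ga_k$, $y_k=3c_k\Gamma^{1-k}M$ and $A=T/2$. Here $4y_kn_k=c_kb$ and $y_{K+1}=3$, so
\begin{equation}\label{eq:opt1}
\OPT(\sigma_f)\ge p\eps MT/48.
\end{equation}

\subsection{Step 3: The Cost of a Long Run}
Fix $\sigma_f$. Give each impression in a small batch the price $g^2$, and every other impression the price $1$. The prices sum to at most $T+Kb\le2T$. The \emph{cost} of a blank run is the sum of weight times price over the plays of the arm. The run is \emph{long} if $\Nb\ge a_K$.

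\begin{lemma}\label{lem:long}
If a long blank run on $\sigma_f$ costs less than $hu\Gamma g^2/16$, then the arm belongs to family $f$, and its plays in the opening have total weight at least $hu\Gamma/8$.
\end{lemma}
\begin{proof}
Let the arm belong to family $f'$. For $k\le K$, \emph{block} $k$ consists of its plays numbered in $(a_k/2,a_k]$. By (\ref{eq:Slow}), a block with $f'_k=1$ has weight at least $u\Gamma/8$. Let $\alpha_k$ and $\beta_k$ be the batches of the first and last play of block $k$, so that
\[ 1\le\alpha_1\le\beta_1\le\alpha_2\le\cdots\le\beta_K\le K+h. \]
Call $k$ \emph{rushed} if $k<K$ and $\beta_k=\alpha_{k+1}$. Call it \emph{split} if $\alpha_k<\beta_k$.

If $k$ is rushed, the plays numbered in $(a_k,a_{k+1}/2]$ are made with fewer than $a_k$ outcomes known. There are at least $a_{k+1}/4$ of them, so by (\ref{eq:Slow}) they cost at least
\[ \tfrac14g^{-2}\Gamma^{1-k}\cdot\tfrac14u\Gamma^{k+1}=u\Gamma g^2/16. \]
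Hence fewer than $h$ indices are rushed. The chain above has at most $K+h-1$ strict inequalities, so fewer than $2h$ indices are split.

Call $k$ \emph{clean} if it is neither rushed nor split, and $\beta_k\le K$. The map $k\mapsto\beta_k$ is strictly increasing on the indices that are not rushed, so at most $h$ of those have $\beta_k>K$. Thus at least $K-4h$ indices are clean.

Consider the pairs $(f'_k,f_{\beta_k})$ for clean $k$. A pair $(1,0)$ puts weight at least $u\Gamma/8$ in a small batch, so there are fewer than $h$ such pairs. Since $f'$ has $3K/4$ ones, at least $3K/4-5h$ pairs are $(1,1)$. Since $f$ also has $3K/4$ ones, at most $5h$ pairs are $(0,1)$. The remaining pairs form a common subsequence of length at least $K-10h$. By Lemma~\ref{lem:code}, $f'=f$.

Finally, at least $h$ of the indices $k\le5h$ are clean. The clean blocks miss at most $4h$ of the first $K$ batches, so these indices have $\beta_k\le k+4h\le K/2$. Each has $f'_k=1$, and so puts weight at least $u\Gamma/8$ in the opening.
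\end{proof}

\subsection{Step 4: Choosing the Sequence}
Fix an online policy. Its behavior in the opening does not depend on $f$. So some family $f$ receives at most $T/g^2$ plays there in expectation. We present $\sigma_f$.

By Lemma~\ref{lem:blank}(ii), the expected costs of all blank runs sum to at most $6T$, and the expected weights of family $f$ in the opening sum to at most $3T/g^2$. Lemma~\ref{lem:long} and Markov's inequality now give
\[ \sum_{\rm arms}\Pr[\Nb\ge a_K]\le\frac{96T+24T}{hu\Gamma g^2}=O(M/g), \]
where we used $T\le4Kb=24000\,hgu\Gamma M$. A long run has at most $T$ plays. The other runs have at most $g^2Ma_K=g^2uM^2\le MT/g$ plays altogether. By Lemma~\ref{lem:blank}(i), the policy earns $O(p\eps MT/g)$. Comparing with (\ref{eq:opt1}) shows $\rho_1=\Omega(g)$. \qed

\section{Budgeted Allocation with Wall-Clock Delays}\label{sec:alloc}
We prove the lower bounds in Theorem~\ref{thm:two}. We may assume that $T^{1/Q}$ exceeds a large absolute constant, so that $Q\le\log T$. Set
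\[ b=\delta+1=T/Q,\qquad M=\lfloor b/48\rfloor,\qquad g=M^{1/Q}. \]
Then $M\ge T/(96Q)$ and $g\ge T^{1/Q}/96$.

\subsection{Step 1: The Value of One Extra Round}
We use one screening prior, with bad classes $1,\ldots,Q$ and
\[ p_k=g^{1-k}-g^{-k},\qquad p=g^{-Q}=1/M,\qquad\lambda_1=1,\qquad1-\lambda_k=g^{-2/g^{k-1}}\quad(k\ge2). \]
Put $n_k=\lceil g^{k-1}\rceil$ for $k\ge1$, and $v_k=g^k/\ln g$ for $k\ge0$. For $1\le k\le Q$,
\begin{equation}\label{eq:S2}
S(n_k)\le2g^{-k},\qquad\mbox{and}\qquad S(n)\ge e^{-2}g^{1-k}\ \mbox{ for }n\le v_{k-1}.
\end{equation}
For the first bound, the good arms and the classes above $k$ have total probability $g^{-k}$. Class $k-d$, for $d\ge0$, contributes at most $g^{1-k+d-2g^d}\le g^{-k-d-1}$. The second bound is trivial for $k=1$, since $v_0<1$. For $k\ge2$, each class from $k$ upwards survives $n$ plays with probability at least $g^{-2/\ln g}=e^{-2}$.

A \emph{slow} type has $Q$ batches of size $b$. A \emph{fast} type is the same, except that its last $\lfloor b/2\rfloor$ impressions form a separate batch $Q+1$.

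\begin{lemma}\label{lem:round}
(i) On a fast type, some policy gives each of any $M$ chosen screening arms expected reward at least $\eps$. (ii) On a slow type, under any policy, the screening arms satisfy $\sum\E\Nb\le3e^2T^2(\ln g)/g$.
\end{lemma}
\begin{proof}
(i) Use Lemma~\ref{lem:screen} with $K=Q$, $y_k=2g^{1-k}M$ and $A=16M$. Here $4y_kn_k\le16M\le b/3$ and $y_{Q+1}=2$. The reward is at least $p\eps M=\eps$.

(ii) Let $W$ be the total weight of a blank run, and $N_k$ its number of plays in the first $k$ batches. If $N_k>v_k$ for some $k$, take the least such $k$. By (\ref{eq:S2}), each of these $N_k$ plays has weight at least $e^{-2}g^{1-k}$, so $W\ge e^{-2}g/\ln g$. If there is no such $k$, every play has weight at least $e^{-2}g^{1-Q}\ge e^{-2}g/T$. In both cases $\Nb\le e^2TW(\ln g)/g$. By Lemma~\ref{lem:blank}(ii), $\sum\E W\le3T$.
\end{proof}

\subsection{Step 2: Hiding the Fast Types}
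Let $w\ge8$ be an integer, and set
\[ h=\lceil\tfrac12\ln g\rceil,\qquad\theta=2w^2h,\qquad D=w^2\theta,\qquad U=\{-1,1\}^D. \]
Note that $\theta^2/(2D)=h$. Two points of $U$ are \emph{adjacent} if they differ in at most $\theta$ coordinates. Given a \emph{scenario} $x\in U$, we say that
\begin{itemize}
\item $z\in U$ is \emph{fast} if $\ip zx=\theta$;
\item $a\in U$ is \emph{central} if $|\ip ax|\le\theta$, and \emph{crowded} if $\ip ax\ge(1-4/w)\theta$.
\end{itemize}
Let $q$ be the fraction of points that are fast.

\begin{lemma}\label{lem:cube}
(i) $q\ge e^{-h(1+1/w)}/(D+1)$.

(ii) At least half of $U$ is central, and at most an $e^{-h(1-8/w)}$ fraction is crowded.

(iii) For each $x$, a uniform fast point and a uniform central point can be coupled so that they are always adjacent.

(iv) For fixed adjacent $z,a$ and uniform $x$, we have $\Pr[a\mbox{ is not crowded}\mid z\mbox{ is fast}]\le e^{-h}$.
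\end{lemma}
\begin{proof}
We use two standard bounds. A sum $Y$ of at most $r$ signs, drawn independently or without replacement, satisfies $\Pr[Y-\E Y\ge t]\le e^{-t^2/(2r)}$~\cite{Hoeffding}. A sum of $D$ uniform signs equals an attainable value $\xi D$ with probability at least $e^{-DI(\xi)}/(D+1)$~\cite[Section 11.1]{CT}, where
\[ I(\xi)=\sum_{k\ge1}\frac{\xi^{2k}}{2k(2k-1)}\le\frac{\xi^2(1+\xi^2)}2 . \]
The second bound with $\xi=w^{-2}$ gives (i), and the first gives (ii).

For (iii), take a uniform central point $a$. Flip $(\theta-\ip ax)/2\le\theta$ coordinates, chosen uniformly among those where $a$ and $x$ differ. The result is fast. Its distribution is invariant under permutations of its pattern of agreements with $x$, so it is uniform.

For (iv), condition on $z$ being fast. The vector $(z_lx_l)_l$ is then uniform among the sign vectors with sum $\theta$. Let $Y$ be its sum over the coordinates where $a$ and $z$ differ. Then $\ip ax=\theta-2Y$ and $\E Y\le\theta^2/D\le\theta/w$. If $a$ is not crowded then $Y>2\theta/w$, which has probability at most $e^{-\theta/(2w^2)}=e^{-h}$.
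\end{proof}

\subsection{Step 3: The Instance and the Benchmark}
At each point $a\in U$, place $M$ advertisers with budget $B=\eps T^2$. At each point $z\in U$, place $L=\lceil T^2/q\rceil$ types. An arm is a screening arm if its advertiser and its type are at adjacent points. All other arms always pay $0$.

In the sequence $\sigma_x$, the types at fast points are fast and the others are slow. The \emph{opening} consists of the first $Q-1$ batches of every type, followed by the first $\lceil b/2\rceil$ impressions of batch $Q$ of every type, in a fixed order. The remaining impressions follow, at time $Q$ for slow types and at time $Q+1$ for fast types. Each $\sigma_x$ is $\delta$-bounded, and the opening does not depend on $x$.

Lemma~\ref{lem:cube}(iii) assigns the fast types fractionally to adjacent central points, with each central point receiving at least $Lq\ge T^2$ types. By integrality of flows, there is an integral assignment in which each receives at least $T^2$. On each assigned type, run Lemma~\ref{lem:round}(i) on the $M$ advertisers at its assigned point. This policy is separable, and no single arm pays more than $T\le B$. By Lemma~\ref{lem:budget} and Lemma~\ref{lem:cube}(ii),
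\begin{equation}\label{eq:opt2}
\OPT(\sigma_x)\ge|U|MB/4\qquad\mbox{for every }x.
\end{equation}

\subsection{Step 4: Bounding an Online Policy}
Fix an online policy and draw $x$ uniformly. The advertisers at crowded points pay at most their budgets, which total at most $e^{-h(1-8/w)}|U|MB$.

For the other advertisers we ignore the budgets and use Lemma~\ref{lem:blank}(i). Fix a type. If it is slow, Lemma~\ref{lem:round}(ii) applies. To handle the case that it is fast, call an arm of this type \emph{touched} if it is played in the opening. This event depends neither on $x$ nor on the arm's own stack, and at most $T$ arms of the type are touched.
\begin{itemize}
\item No outcome of an untouched arm is seen before the last decision. So $\Nb$ is its real number of plays, and these numbers sum to at most $T$.
\item A touched arm has $\Nb\le T$. By Lemma~\ref{lem:cube}(iv), the probability that its type is fast and its advertiser is not crowded is at most $qe^{-h}$.
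\end{itemize}
Thus the expected reward that one type brings from advertisers who are not crowded is at most
\[ 3p\eps\Big(3e^2T^2\frac{\ln g}g+T+T^2qe^{-h}\Big). \]
There are at most $2T^2|U|/q$ types, $p=1/M$, and $T/M\le96Q$. Dividing by the right side of (\ref{eq:opt2}), we find a scenario $x$ on which the policy earns at most the following fraction of $\OPT(\sigma_x)$:
\[ O\Big(e^{-h(1-8/w)}+Q^2\Big(\frac{\ln g}{gq}+e^{-h}\Big)\Big)=O\big(Q^2w^4\log^2T\cdot g^{-1/2+4/w}\big). \]
The last step uses $\sqrt g\le e^h\le e\sqrt g$, Lemma~\ref{lem:cube}(i), and $D=2w^4h$.

Taking $w=8+\lceil\log T\rceil$ gives $\rho=\Omega(T^{1/(2Q)}/\log^8T)$. Taking $w$ to be a large constant gives $\Omega(T^{1/(2Q)-\eta})$, and then $|U|$ and $L$ are polynomial in $T$.

\paragraph{Bernoulli arms.} For $Q=1$, replace each screening arm by a Bernoulli arm with unit bid, whose success probability is $1$ with probability $p$ and is $0$ otherwise. Let a failure play the role of a flag and a success that of a blank, and put $\eps=1$. The function $S$ is unchanged, and the expected reward of an arm is exactly $p\,\E\Nb$. So Lemmas~\ref{lem:blank} and~\ref{lem:screen} still hold, and the proof above applies as written. \qed

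\section{Matching Online Policies}\label{sec:upper}
In Steps 1 to 3 we work on one type and number its impressions $1,\ldots,T$.

\subsection{Step 1: Planning for the Longest Delay}
\begin{lemma}\label{lem:safe}
Let $\tau_i\le T$ be stopping rules with $\sum_i\E\tau_i\le T$. Let $r\ge1$ be an integer with $W=T-(r-1)\delta\ge1$. Some online policy achieves $R(N_i)\ge R(\tau_i)/G_r$ for every arm $i$ and every $\delta$-bounded sequence, where $G_r=32\,T^{1/r}(T/W)^2$.
\end{lemma}
\begin{proof}
Put $\gamma=\lceil T^{1/r}\rceil$ and $w=\lceil W/2\rceil$. Each arm participates independently with probability $W/(4\gamma T)$. In round $k=1,\ldots,r$, take each participant whose rule asks for more plays than it has received, and bring it up to $\min\{\gamma^k,w\}$ plays. Between rounds discard $\delta$ impressions, after which all outcomes are known.

With an unlimited supply of impressions, participant $i$ would receive between $\min\{\tau_i,w\}$ and $\min\{\gamma\tau_i,w\}$ plays. The other arms would use at most $W/4$ plays in expectation. With probability at least $1/2$, independently of arm $i$, they use fewer than $W/2$, and then all the rounds fit in the horizon. By Lemma~\ref{lem:trunc},
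\[ R(N_i)\ge\frac W{4\gamma T}\cdot\frac12\cdot\frac W{2T}\,R(\tau_i)\ge R(\tau_i)/G_r.\qedhere \]
\end{proof}

Choose rules $\tau_{ij}\le T$ to maximize $\sum_i\min\{B_i,\sum_jR_{ij}(\tau_{ij})\}$ subject to $\sum_i\E\tau_{ij}\le T$ for each $j$. The maximum is at least $\OPT(\sigma)$ for every $\sigma$. Run Lemma~\ref{lem:safe} on each type with $r=\lceil Q/2\rceil$, for which $W\ge T/2$. Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:safe}
\rho(T,\delta)\le256\,T^{2/Q}.
\end{equation}
For integer $Q$ we may also take $r=Q$. Then $W\ge T/Q$ and $G_Q\le32Q^2T^{1/Q}$.

\subsection{Step 2: Decomposing a Policy into Profiles}
Set $g=2^{\lceil\sqrt{\log T}\rceil}$ and $K=\lfloor\log_gT\rfloor+1$. Then $K\le\sqrt{\log T}+1\le g$ and $T<g^K\le gT$.

\begin{definition}
A \emph{profile} $\pi$ consists of integers $1\le\ell_1<\cdots<\ell_r\le K$ and $K>z_1\ge\cdots\ge z_r\ge0$. Writing $n_k=g^{\ell_k}$, we require $g^{z_k}n_k\le T$ whenever $z_k\ge1$. Stopping rules $(\tau_i)$ \emph{obey} $\pi$ if they take values in $\{0,n_1,\ldots,n_r\}$ and $\sum_i\Pr[\tau_i\ge n_k]\le g^{z_k+3}$ for every $k$.
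\end{definition}

Informally, stage $k$ brings about $g^{z_k}$ arms up to $n_k$ plays. Because the $z_k$ are monotone, there are at most $2^K4^K=8^K$ profiles. We put $\ell_0=n_0=0$ and $z_0=K$.

Given $\sigma$, let $\psi(t)$ be the first impression at which the outcome of a play on impression $t$ is known, or $T+1$ if there is none. This function is nondecreasing. The stages of $\pi$ start at $u_1=1$ and
\[ u_{k+1}=\psi(u_k+g^{z_k}n_k-1)\ \mbox{ if }z_k\ge1,\qquad u_{k+1}=u_k\ \mbox{ if }z_k=0. \]
We say that $\pi$ \emph{fits} if $u_k+g^{z_k}n_k-1\le T$ whenever $z_k\ge1$, and $T-u_r+1\ge n_r/g^2$.

\begin{lemma}\label{lem:decomp}
Fix $\sigma$ and any policy, and let $N_i$ be its number of plays of arm $i$. For each profile $\pi$ that fits there are rules $(\tau_i^\pi)$ obeying $\pi$, such that for every $i$,
\[ R(N_i)\le\sum_{\pi\ \rm fits}R(\tau_i^\pi). \]
\end{lemma}
\begin{proof}
Put $\lev(0)=0$, and $\lev(d)=\ell$ for $g^{\ell-1}\le d<g^\ell$. Let $d(s)<s$ be the number of outcomes of arm $i$ that are known at its $s$-th play. For a profile $\pi$, let
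\[ I_k=\{s\le\min\{N_i,g^{\ell_k-1}\}:\ \lev(d(s))=\ell_{k-1}\}, \]
and let $e_k$ be the impression used by the last play in $I_k$. The arm \emph{passes test} $k$ if:
\begin{enumerate}
\item[(a)] $|I_k|\ge n_k/g^2$;
\item[(b)] every play in $I_k$ uses impression $u_k$ or a later one;
\item[(c)] $z_k$ is the largest $z\in\{0,\ldots,z_{k-1}\}$ such that $z=0$ or $u_k+g^zn_k-1\le e_k$.
\end{enumerate}
Set $\tau_i^\pi=n_k$, where $k\ge0$ is largest such that the arm passes tests $1,\ldots,k$.

\emph{This is a stopping rule.} Fix the other stacks and the coins. Every play in $I_k$ is made while at most $n_{k-1}$ outcomes of the arm are known. Throughout that period the actions of the policy depend only on $X_1,\ldots,X_{n_{k-1}}$. So these outcomes determine test $k$.

\emph{The rules obey $\pi$.} We claim that in every execution at most $g^{z_k+3}$ arms pass tests $1,\ldots,k$. If $z_k=z_{k-1}$ then $k\ge2$, and this follows by induction. Otherwise (b) and the maximality in (c) put the plays $I_k$ of each such arm among the $g^{z_k+1}n_k$ impressions starting at $u_k$. The claim then follows from (a).

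\emph{The rules cover the policy.} It remains to show that whenever $N_i\ge1$, some fitting profile has $\tau_i^\pi\ge N_i$. We choose its levels backwards, starting from $\lev(N_i)$. Given a level $\ell\ge1$, the plays $s\le g^{\ell-1}$ have $\lev(d(s))\in\{0,\ldots,\ell-1\}$. Take the most frequent of these values as the preceding level, and stop on reaching $0$. Since $\ell\le g$, this gives (a) for every $k$.

We choose $z_1,z_2,\ldots$ forwards, by (c). Note that $z_1<K$, since $g^K>T$. Condition (b) is trivial for $k=1$. Suppose it holds for $k$. A play in $I_{k+1}$ knows at least $g^{\ell_k-1}$ outcomes, including all those of $I_k$. So it uses impression $\psi(e_k)$ or a later one. If $z_k\ge1$, then $\psi(e_k)\ge u_{k+1}$ by (c). If $z_k=0$, then $\psi(e_k)>e_k\ge u_k=u_{k+1}$. Thus (b) holds for $k+1$.

The profile fits, by (c) and $e_k\le T$, and by (a) and (b) for $k=r$. The arm passes every test, so $\tau_i^\pi=n_r>N_i$.
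\end{proof}

\subsection{Step 3: Running a Profile Online}
\begin{lemma}\label{lem:run}
If $(\tau_i)$ obey $\pi$, some online policy achieves $R(N_i)\ge R(\tau_i)/(4g^6)$ for every arm $i$, on every sequence that $\pi$ fits.
\end{lemma}
\begin{proof}
Each arm participates independently with probability $1/(2g^4)$. Stage $k$ starts at impression $u_k$, which can be recognized when it arrives. A participant is \emph{live} if $\tau_i\ge n_k$; the earlier stages have revealed whether this holds. If more than $g^{z_k}$ arms are live, quit. Otherwise, if $z_k\ge1$, bring the live arms up to $n_k$ plays and wait for $u_{k+1}$. If $z_k=0$, give all the remaining impressions to the live arm, if there is one.

Consider the event that arm $i$ participates and that, for every $k$, fewer than $g^{z_k}$ other participants have rules reaching $n_k$. By Markov's inequality, the condition for each $k$ fails with probability at most $1/(2g)$. Since $r\le g$, the event has probability at least $1/(4g^4)$. It is independent of $\tau_i$ and of the stack of arm $i$.

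On this event the policy does not quit. Stages with $z_k\ge1$ are completed, and the first stage with $z_k=0$, if any, starts at $u_r$. Since $\pi$ fits, $N_i\ge\min\{\tau_i,\lceil n_r/g^2\rceil\}$. Now apply Lemma~\ref{lem:trunc}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:one}]
Pick a profile $\pi$ uniformly at random. Among the rules obeying $\pi$, take those that maximize $\sum_iR(\tau_i)$, and run Lemma~\ref{lem:run}. By Lemmas~\ref{lem:budget} and~\ref{lem:decomp},
\[ \rho_1(T,\delta)\le H:=4g^68^K\le2^{9\sqrt{\log T}+11}. \]
Together with (\ref{eq:safe}), this completes the proof of Theorem~\ref{thm:one}.
\end{proof}

\subsection{Step 4: Overbooking the Advertisers}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
By (\ref{eq:safe}) we may assume $Q\le\log T$. Put $\kappa=\sqrt{G_Q}\ge1$. For a type $j$ and a profile $\pi$, let $V_{j\pi}$ be the set of vectors $(v_i)$ such that $0\le v_i\le R_{ij}(\tau_i)$ for some rules $(\tau_i)$ obeying $\pi$. Rules can be mixed and the outcome sets are finite, so $V_{j\pi}$ is convex and compact. Choose $v_{j\pi}\in V_{j\pi}$ for all $j,\pi$ so as to
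\[ \mbox{maximize }\sum_{i,j,\pi}v_{ij\pi}\qquad\mbox{subject to}\qquad\sum_{j,\pi}v_{ij\pi}\le\kappa B_i\quad\mbox{for all }i. \]
Call advertiser $i$ \emph{full} if her constraint is tight. Every $v^*\in V_{j\pi}$ satisfies
\[ \sum_{i\ \rm not\ full}v^*_i\le\sum_iv_{ij\pi}. \]
Otherwise we could set the full coordinates of $v^*$ to zero and move $v_{j\pi}$ slightly towards the result, which would improve the objective and remain feasible.

Fix $\sigma$, and let $x_i\le\kappa B_i$ be the sum of $v_{ij\pi}$ over the pairs $(j,\pi)$ such that $\pi$ fits on type $j$. Lemmas~\ref{lem:budget} and~\ref{lem:decomp} and the last inequality give
\begin{equation}\label{eq:split}
\OPT(\sigma)\le\sum_{i\ \rm full}B_i+\sum_ix_i.
\end{equation}
We use one separable policy for each term. In both, each type $j$ independently picks a uniform profile $\pi$ and takes the rules $(\tau_i)$ that witness $v_{j\pi}$.

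The first policy runs Lemma~\ref{lem:run}. By Lemma~\ref{lem:budget} it earns at least
\[ \frac12\sum_i\min\{B_i,x_i/H\}\ge\frac1{2\kappa H}\sum_ix_i. \]

For the second policy, note that $\sum_i\E\tau_i\le\sum_kg^{z_k+3}n_k\le g^5T$ and $\tau_i\le gT$. Keep each rule with probability $g^{-5}$, truncate it at $T$, and run Lemma~\ref{lem:safe} with $r=Q$. Whether or not the profiles fit, a full advertiser gets
\[ \sum_jR_{ij}(N_{ij})\ge\frac{\kappa B_i}{8^Kg^6G_Q}\ge\frac{B_i}{\kappa H}. \]
So this policy earns at least $\frac1{2\kappa H}\sum_{i\ \rm full}B_i$.

Choose between the two policies by a fair coin. By (\ref{eq:split}),
\[ \rho(T,\delta)\le4\kappa H\le23\,Q\,T^{1/(2Q)}H=T^{1/(2Q)}\,2^{O(\sqrt{\log T})}.\qedhere \]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAAK} A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{COLT}, 2017.
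\bibitem{AMS} N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{STOC}, 2012.
\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{DNO} S. Dobzinski, N. Nisan and S. Oren. Economic efficiency requires interaction. \emph{STOC}, 2014.
\bibitem{EFGT} T. Ezra, M. Feldman, N. Gravin and Z. G. Tang. ``Who is next in line?'' On the significance of knowing the arrival order in Bayesian online settings. \emph{SODA}, 2023.
\bibitem{Fujii} K. Fujii. The power of mediators: price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655, 2025.
\bibitem{G26} S. Guha. Planned restlessness: delayed meta bandits with budgets. arXiv:2610.38955, 2026.
\bibitem{GM} S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
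\bibitem{GMP} S. Guha, K. Munagala and M. P\'al. Multi-armed bandit problems with delayed feedback. arXiv:1011.1161, 2010.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Lev} V. Levenshtein. Binary codes capable of correcting deletions, insertions, and reversals. \emph{Soviet Physics Doklady} 10, 1966.
\bibitem{PRCS} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. arXiv:1505.00369, 2015.
\bibitem{QW} M. Qiao and K. Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.
\bibitem{SZ} L. Schulman and D. Zuckerman. Asymptotically good codes correcting insertions, deletions, and transpositions. \emph{IEEE Trans. Inform. Theory} 45, 1999.
\bibitem{ZS} J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. arXiv:1910.06054, 2019.
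\end{thebibliography}

\end{document}
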